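# Equilibria of Information Leakage Games: A Proof by Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an information leakage game, a defender and an attacker jointly select a channel, and the attacker is paid according to what the channel reveals. The main result of Alvim, Chatzikokolakis, Kawamoto, and Palamidessi on these games is that Nash equilibria exist, both for quantitative information flow (QIF) and for differential privacy (DP). We give a short, complete proof whose only outside tool is compactness. For QIF-games, one quadratic inequality replaces the convex-concave minimax theorem: the defender minimizes the squared amounts by which the attacks exceed the attacker's best guarantee. For DP-games, we work with the linear inequalities that define privacy. These also show that the defender's optimum is attained, a step left implicit in the original proof.

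## 1 Introduction

A system that handles secrets can often protect them by choosing at random how to behave. If an attacker also influences the system, finding the best random choice is a game. Alvim et al. [1] study such games with leakage as the utility.

This utility need not be linear in the defender's strategy. In their binary-sum example, one program outputs a secret bit and another outputs its complement. Each discloses the bit, but a hidden fair choice between them discloses nothing. The existence theorem for finite games therefore does not apply as it stands. The central result of [1] is that equilibria exist nonetheless, and this is the result we reprove.

### 1.1 Specific information-leakage frameworks

The result has three cases: QIF-games, DP-games with hidden choice, and DP-games with visible choice.

The difficulty lies mostly in the first. Let $w$ be the largest utility that the attacker can guarantee. We need a defense that holds every attack to $w$, so we solve these finitely many inequalities in the least-squares sense. If a residual remained, it could be normalized into a mixed attack. A small step toward the best response to that attack would then reduce the residual, which is impossible.

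In a DP-game, a positive probability attached to a visible action cancels from the privacy inequalities. Only the support of the attacker's strategy matters, and the defender faces a plain minimization problem.

### 1.2 Contributions

- We prove the existence of equilibria in QIF-games for every continuous convex vulnerability (Theorem 3), without invoking a minimax, fixed-point, separation, or duality theorem.
- We prove the existence of equilibria in both kinds of DP-games, including the descriptions of optimal strategies given in [1] (Theorems 5 and 6). For hidden choice, we supply the argument that the minimum is attained.

No result of [1] or of its predecessors is assumed. The algorithms in [1] are separate results and are not treated here.

### 1.3 Related work

QIF-games and their equilibria first appeared in [2]. The proof in [1] quotes two theorems: the convexity of posterior vulnerability [3] and the convex-concave minimax theorem. We prove the former with the standard perspective construction [6, §3.2.6]. For DP-games, the cancellation of weights is the observation behind the quasi-max property of [1], and our treatment of visible choice is essentially theirs.

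Minimax theorems have been proved by fixed points [11], by separation [5, 9], and by connectedness of level sets [12]. For matrix games there are also short proofs by induction [13] and by elimination [16].

The ideas in our quadratic step are classical. It is the nearest-point calculation found in von Neumann and Morgenstern [14] and in Blackwell's approachability theorem [4]. Sums of squared positive payoffs occur in Brown and von Neumann [7], and playing in proportion to positive excesses is the principle of regret matching [10]. Von Stengel [15] shifts the payoffs by the maximin value, as we do. The closest recent proof is that of Calder [8], who follows Nikaidô and shows that a penalty integrated over both strategy spaces vanishes. Our contribution is a short arrangement of these ideas for leakage games; we claim no new minimax principle.

### 1.4 Plan of the paper

Section 2 fixes notation. Sections 3 and 4 treat QIF-games and DP-games. Section 5 compares the proof with earlier ones, and Section 6 concludes. Appendix A contains all the proofs.

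## 2 Preliminaries

The sets of secrets $\mathcal X$, outputs $\mathcal Y$, defender's actions $\mathcal D$, and attacker's actions $\mathcal A$ are finite and nonempty. We write $\mathbb D\mathcal I$ for the simplex of distributions on a finite set $\mathcal I$, and $\operatorname{supp}(\mu)$ for the support of a distribution $\mu$.

For a vector $u$, we write $u^+$ for its coordinatewise positive part and $\|u\|$ for its Euclidean norm. If $u\ge0$, then $|u|$ is the sum of its coordinates. Vectors are compared coordinatewise, and

$$u\le v\quad\Longrightarrow\quad\|u^+\|\le\|v^+\|\le\|v\|. \tag{1}$$

### 2.1 Zero-sum games

The defender picks $\delta\in\mathbb D\mathcal D$ to minimize a utility $U(\delta,\alpha)$, and the attacker picks $\alpha\in\mathbb D\mathcal A$ to maximize it. A pair $(\delta^*,\alpha^*)$ is a *Nash equilibrium* if, for some real $w$,

$$U(\delta^*,\alpha)\le w\le U(\delta,\alpha^*)\qquad\text{for all }\delta,\alpha. \tag{2}$$

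Necessarily $w=U(\delta^*,\alpha^*)$, so (2) says that neither player profits by deviating. A strategy is *optimal* if it belongs to an equilibrium. We identify actions with point distributions.

### 2.2 Quantitative information flow

A *channel* is a nonnegative matrix $C:\mathcal X\times\mathcal Y\to\mathbb R$ whose rows sum to $1$. A *vulnerability* is a continuous convex function $\mathbb V:\mathbb D\mathcal X\to\mathbb R$. For a prior $\pi\in\mathbb D\mathcal X$, let $u_y=(\pi(x)C(x,y))_{x\in\mathcal X}$. The output $y$ has probability $|u_y|$ and, if this is positive, posterior $u_y/|u_y|$. The *posterior vulnerability* is

$$\mathbb V[\pi,C]=\sum_{y:\,u_y\ne0}|u_y|\;\mathbb V\!\left(\frac{u_y}{|u_y|}\right). \tag{3}$$

### 2.3 Differential privacy

Fix a nonempty symmetric relation $\sim$ on $\mathcal X$. A channel $C$ is *conforming* if $C(x,y)=0\Leftrightarrow C(x',y)=0$ for all $y$ and all $x\sim x'$. Its *differential-privacy level* is

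$$\mathbb V^{\rm DP}[C]=\max_{y,\ x\sim x',\ C(x,y)>0}\ \ln\frac{C(x,y)}{C(x',y)}.$$

This number is finite, and by symmetry it is nonnegative. Directly from the definition, for every real $\varepsilon$,

$$\mathbb V^{\rm DP}[C]\le\varepsilon\iff C(x,y)\le e^\varepsilon C(x',y)\ \text{ for all }y\text{ and all }x\sim x'. \tag{4}$$

## 3 QIF-games

### 3.1 Definition of QIF-games

Each pair of actions $(d,a)$ determines a channel $C_{da}$ from $\mathcal X$ to $\mathcal Y$. A common output set is no restriction, since zero columns may be added. If the defender draws $d$ from $\delta$ and hides the result, an attacker playing $a$ faces the channel

$$C_{\delta a}=\sum_d\delta(d)\,C_{da}.$$

**Definition 1 (QIF-game [1]).** Given the channels $C_{da}$, a prior $\pi$, and a vulnerability $\mathbb V$, the *QIF-game* has utility

$$U(\delta,\alpha)=\sum_a\alpha(a)f_a(\delta),\qquad\text{where }f_a(\delta)=\mathbb V[\pi,C_{\delta a}].$$

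### 3.2 Existence of Nash equilibrium for QIF-games

We need only one fact about leakage. Its convexity part is due to [2, 3].

**Lemma 2 (Leakage of a fixed attack).** *Each $f_a$ is continuous and convex on $\mathbb D\mathcal D$.*

**Theorem 3 (Nash equilibrium for QIF-games).** *Every QIF-game has a Nash equilibrium. One is obtained by taking any $\alpha^*$ that attains $w=\max_\alpha\min_\delta U(\delta,\alpha)$, and any $\delta^*$ that minimizes*

$$\sum_a\bigl((f_a(\delta)-w)^+\bigr)^2.$$

## 4 DP-games

### 4.1 Definition of DP-games

An action known to the attacker is recorded in the output. He always knows his own action, and with visible choice he also learns the defender's.

**Definition 4 (DP-game [1]).** Let all the channels $C_{da}$ be conforming. The *DP-game* has utility $U(\delta,\alpha)=\mathbb V^{\rm DP}[H]$, where

$$
\begin{aligned}
H(x,(y,a))&=\alpha(a)\,C_{\delta a}(x,y)&&\text{for hidden choice,}\\
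H(x,(y,d,a))&=\alpha(a)\,\delta(d)\,C_{da}(x,y)&&\text{for visible choice.}
\end{aligned}
$$

In both cases $H$ is a channel. It is conforming because its columns are nonnegative combinations of columns of conforming channels.

### 4.2 Existence of Nash equilibrium for DP-games

**Theorem 5 (Nash equilibrium with hidden choice).** *Every DP-game with hidden choice has a Nash equilibrium. Every $\alpha^*$ with $\operatorname{supp}(\alpha^*)=\mathcal A$ is optimal for the attacker.*

**Theorem 6 (Nash equilibrium with visible choice).** *In a DP-game with visible choice, $(d^*,\alpha^*)$ is a Nash equilibrium whenever $\operatorname{supp}(\alpha^*)=\mathcal A$ and $d^*\in\operatorname{argmin}_d\max_a\mathbb V^{\rm DP}[C_{da}]$.*

## 5 The least-squares proof vs. earlier proofs

### 5.1 QIF-games

The deduction in [1] is brief because the quoted theorems do the work. We therefore compare complete arguments. Each needs Lemma 2, and each must do at least the work of the minimax theorem for matrices, as the next example shows.

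**Example 7 (Matrix games are QIF-games).** Rescale a payoff matrix affinely so that its entries $m_{da}$ lie in $[0,1]$. Let the secret be a uniform bit. Let $C_{da}$ output the bit with probability $m_{da}$, and an erasure symbol otherwise. For the Bayes vulnerability $\mathbb V(p)=\max_xp(x)$, formula (3) gives

$$U(\delta,\alpha)=\tfrac12+\tfrac12\sum_{d,a}\delta(d)\alpha(a)m_{da}.$$

Our proof simplifies the part that follows Lemma 2.

- **Compared with the general minimax theorem used in [1],** it exploits the finiteness of $\mathcal A$. Even the elementary proof in [8] uses a penalty that depends on both players' strategies and is defined by an integral. Our penalty is a finite sum, and only the defender's strategy is perturbed.
- **Compared with a direct separation argument,** it needs no auxiliary set. That route forms the set of vectors dominating some $(f_a(\delta))_a$, checks the hypotheses of a separation theorem, proves that theorem, and shows that the separating normal is nonnegative. We keep only the nearest-point calculation and perform it on the defender's simplex. The residual is nonnegative by definition, and the minimizer is already the required strategy.
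- **Compared with the short proofs for matrices [13, 16],** it needs no induction and no approximation. Those proofs do not directly cover vulnerabilities that are not piecewise linear, such as negative Shannon entropy.

### 5.2 DP-games

The proof for hidden choice in [1] takes a minimum over $\delta$ without showing that it is attained. This does not follow from continuity, because the utility can be discontinuous.

**Example 8 (A discontinuous utility).** Take two adjacent secrets, a single attacker's action $a$, and

$$C_{0a}=\begin{pmatrix}1&0&0\\1&0&0\end{pmatrix},\qquad C_{1a}=\begin{pmatrix}0&2/3&1/3\\0&1/3&2/3\end{pmatrix}.$$

With hidden choice, the utility is $0$ when $\delta(1)=0$ and $\ln2$ when $\delta(1)>0$.

In our proof, a single application of (4) gives both the optimality of full-support attacks and the closedness needed for attainment.

## 6 Conclusion and future work

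The existence of equilibria in leakage games follows from compactness and two short calculations: the expansion of a square for QIF, and the cancellation of positive weights for DP. The proof of Theorem 3 uses the number $w$ but does not compute it. It would be interesting to see how a method that estimates $w$ while reducing the squared excess compares in practice with the subgradient method of [1].

## A Proofs

**Proof for Lemma 2.** For nonnegative $u\in\mathbb R^{\mathcal X}$, put $G(u)=|u|\,\mathbb V(u/|u|)$, with $G(0)=0$. The function $G$ is continuous, at $0$ because $\mathbb V$ is bounded. It satisfies $G(cu)=cG(u)$ for $c\ge0$. For nonzero $u,v\ge0$,

$$\frac{u+v}{|u+v|}=\frac{|u|}{|u+v|}\,\frac{u}{|u|}+\frac{|v|}{|u+v|}\,\frac{v}{|v|},$$

so the convexity of $\mathbb V$ gives $G(u+v)\le G(u)+G(v)$. This also holds if $u$ or $v$ is zero. Hence $G$ is convex. By (3),

$$f_a(\delta)=\sum_yG\bigl((\pi(x)C_{\delta a}(x,y))_x\bigr),$$

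and each argument of $G$ is linear in $\delta$. ∎

**Proof for Theorem 3.** By Lemma 2 and compactness, $U$ is uniformly continuous. Thus $\min_\delta U(\delta,\alpha)$ is continuous in $\alpha$ and attains its maximum $w$ at some $\alpha^*$. This gives the right half of (2).

Put $E(\delta)=(f_a(\delta)-w)_{a\in\mathcal A}$. Let $\delta^*$ minimize the continuous function $\|E(\delta)^+\|^2$, and let $r=E(\delta^*)^+$. If $r=0$, then $f_a(\delta^*)\le w$ for every $a$, which gives the left half of (2).

Suppose that $r\ne0$. Then $r/|r|$ is a strategy of the attacker, so by the definition of $w$ some $\delta$ satisfies $U(\delta,r/|r|)\le w$. With $s=E(\delta)$, this says that $r\cdot s\le0$. For $0<t\le1$, let $\delta_t=(1-t)\delta^*+t\delta$. By convexity,

$$E(\delta_t)\le(1-t)E(\delta^*)+ts\le(1-t)r+ts.$$

Therefore

$$
\begin{aligned}
\|r\|^2&\le\|E(\delta_t)^+\|^2&&\text{(by the choice of }\delta^*)\\
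&\le\|(1-t)r+ts\|^2&&\text{(by (1))}\\
&\le(1-t)^2\|r\|^2+t^2\|s\|^2&&\text{(since }r\cdot s\le0).
\end{aligned}
$$

Rearranging gives $2\|r\|^2\le t\,(\|r\|^2+\|s\|^2)$, which is false for small $t$. Hence $r=0$. ∎

**Proof for Theorem 5.** Apply (4) to $H$ and cancel the positive factors $\alpha(a)$. We find that $U(\delta,\alpha)\le\varepsilon$ if and only if

$$C_{\delta a}(x,y)\le e^\varepsilon C_{\delta a}(x',y)\qquad\text{for all }a\in\operatorname{supp}(\alpha),\ y\in\mathcal Y,\ x\sim x'. \tag{5}$$

Let $\alpha^*$ have full support. Its inequalities (5) include those of every other $\alpha$, so $U(\delta,\alpha)\le U(\delta,\alpha^*)$ for all $\delta,\alpha$.

Put $w=\inf_\delta U(\delta,\alpha^*)\ge0$. For $\varepsilon>w$, the sets $\{\delta:U(\delta,\alpha^*)\le\varepsilon\}$ are nonempty and nested. They are closed, because the inequalities (5) are linear in $\delta$. By compactness they have a common point $\delta^*$, and then $U(\delta^*,\alpha^*)=w$. Hence, for all $\delta,\alpha$,

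$$U(\delta^*,\alpha)\le U(\delta^*,\alpha^*)=w\le U(\delta,\alpha^*).\qquad∎$$

**Proof for Theorem 6.** The positive factors $\alpha(a)\delta(d)$ cancel from the ratios defining $\mathbb V^{\rm DP}[H]$, so

$$U(\delta,\alpha)=\max_{d\in\operatorname{supp}(\delta)}\ \max_{a\in\operatorname{supp}(\alpha)}\mathbb V^{\rm DP}[C_{da}].$$

Put $w=\max_a\mathbb V^{\rm DP}[C_{d^*a}]$. Then $U(d^*,\alpha)\le w$ for every $\alpha$. The full support of $\alpha^*$ and the choice of $d^*$ give $U(\delta,\alpha^*)\ge w$ for every $\delta$. This is (2). ∎
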